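# Kernel Density Machines Need Square Integrability from Dimension Three On, but Not in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density machines (KDM) learn the density $g_\star=d\mathbb Q/d\mathbb P$ under one condition on its size, $g_\star\in L^2_{\mathbb P}$. We study how far this condition can be weakened. On a cube of dimension three or more it cannot be weakened at all. For every continuous universal kernel, however rough, and every convex moment condition weaker than a second moment, there is a pair $(\mathbb P,\mathbb Q)$ that meets the condition and for which the estimator diverges in probability along a subsequence. Such pairs are generic, and neither truncation nor Nyström compression helps. In the plane the threshold is logarithmic. Finite Kullback–Leibler divergence is insufficient for every continuous universal kernel, while we construct one for which integrability of $g_\star\log^\beta(e+g_\star)$ suffices, with an absolute constant $\beta$. On the line, or with a discontinuous kernel, absolute continuity alone is enough.

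## 1 Introduction

The density $g_\star=d\mathbb Q/d\mathbb P$ of one probability measure relative to another underlies importance weighting, two-sample testing, and conditional distribution estimation. Della Vecchia, Filipović and Schneider (2025), henceforth DFS, estimate it by regularized least squares in a reproducing kernel Hilbert space (RKHS). Their aim is to work under minimal assumptions, and their standing assumptions on the measures are just $\mathbb Q\ll\mathbb P$ and $g_\star\in L^2_{\mathbb P}$.

The first assumption defines the target. The second is a real restriction, which already excludes $\mathbb P=\mathcal N(0,1)$ and $\mathbb Q=\mathcal N(0,2)$. The estimator is well defined without it, and so is its $L^1_{\mathbb P}$-error. One may therefore hope that a weaker moment, perhaps combined with a well-chosen kernel, still gives consistency in $L^1_{\mathbb P}$.

We show that the answer depends on the dimension of the state space, although the guarantees of DFS do not. The table lists integrability conditions for continuous universal kernels on $[0,1]^d$.

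| Dimension | Insufficient for every kernel | Sufficient |
|---|---|---|
| $d=1$ | none | $g_\star$, for the Laplace kernel |
| $d=2$ | $g_\star\log g_\star$ | $g_\star\log^\beta(e+g_\star)$, for the kernel (7) |
| $d\ge3$ | every subquadratic moment | $g_\star^2$, for every kernel |

**Related work.** With zero prior, KDM is the kernel least-squares estimator of Kanamori, Suzuki and Sugiyama (2012). Nguyen, Zellinger and Pereverzyev (2024) and DFS prove rates under source conditions. Liu, Fan, Shi and Guo (2026) treat unbounded densities with a different estimator, assuming a moment of order above two. In regression, Christmann and Steinwart (2007) prove consistency under the moment that matches the growth of the loss. These are all sufficient conditions. We know of no published result showing that a moment condition is necessary for all continuous kernels.

Two negative results are close in spirit. Pollard (1948) showed that mean convergence of Hermite series in the Gaussian $L^q$-space holds only for $q=2$. That result concerns one particular expansion. Schölpple and Steinwart (2023) showed that for $d\ge3$ no RKHS with bounded kernel contains all Lipschitz functions on the cube. Our proof uses neither result. It rests on the classical smoothing property of the Radon transform (Natterer, 1986, Chapter II).

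The one-dimensional and discontinuous cases follow from the classical maximum principle for Dirichlet forms (Fukushima, Oshima and Takeda, 2011) and ultrametric kernels (Dellacherie, Martínez and San Martín, 2014). This principle fails for fractional Laplacians of order slightly above two (Abatangelo, Jarohs and Saldaña, 2018). In the plane we prove an approximate version, using nonlinear test functions in the tradition of Moser iteration and the Stroock–Varopoulos inequality.

**Contributions.** (i) For $d\ge3$ we characterize the convex moment conditions under which KDM is consistent. The answer is the same for all continuous universal kernels. (ii) For $d=2$ we give an integral test that is necessary for consistency with any such kernel. (iii) We construct a planar kernel that matches this test up to the power of the logarithm.

**Organization.** Section 2 sets out the framework. Section 3 states the lower bounds, Section 4 gives the positive results, and Section 5 discusses what remains open. All proofs are in the appendix.

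## 2 Kernel density machines without square integrability

Let $\mathbb Q\ll\mathbb P$ be probability measures on a countably generated measurable space $\mathcal Z$. We write $\|\cdot\|_q$ for the norm of $L^q_{\mathbb P}$. Let $\mathcal H$ be a separable RKHS with measurable kernel $k$ and $\kappa^2:=\sup_zk(z,z)<\infty$. Put $\phi(z):=k(\cdot,z)$. For a finite signed measure $\nu$, define
$$\mu(\nu):=\int\phi\,d\nu,\qquad C_\nu h:=\mu(h\nu).$$
We abbreviate $C:=C_{\mathbb P}$ and $C_\lambda:=C+\lambda$. Given a bounded measurable prior $p$, the population version of KDM is
$$g_\lambda:=p+T_\lambda(g_\star-p),\qquad T_\lambda w:=C_\lambda^{-1}\mu(w\mathbb P)\quad\text{for }w\in L^1_{\mathbb P}.$$

Let $\hat{\mathbb P}$ and $\hat{\mathbb Q}$ be the empirical measures of two independent i.i.d. samples of size $n$. Put $\hat C:=C_{\hat{\mathbb P}}$ and $\hat C_\lambda:=\hat C+\lambda$. The estimator of DFS is
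$$\hat g_n:=p+\hat R\,\mu(\hat{\mathbb Q}-p\hat{\mathbb P}),\qquad \hat R:=(P_\Pi\hat CP_\Pi+\lambda)^{-1}P_\Pi. \tag{1}$$
The *full* estimator has $P_\Pi=I$. For the *plain Nyström* estimator, $P_\Pi$ projects orthogonally onto the span of the features of the first $m$ points of the $\mathbb P$-sample. This has the same law as uniform subsampling.

**Standing Assumption.** *The kernel and the prior do not depend on $n$, and $\lambda=\lambda_n=cn^{-\alpha}$ for fixed $c>0$ and $\alpha\in(0,1/2]$. In the Nyström case, $5\kappa^2\lambda^{-1}\log n\le m\le n$ for large $n$.*

These ranges contain the orders of $\lambda$ and $m$ prescribed by DFS.

A *gauge* is a continuous convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(1)=0$ and $\Phi(t)/t\to\infty$. Its divergence is
$$D_\Phi(\mathbb Q\,\|\,\mathbb P):=\int\Phi(g_\star)\,d\mathbb P,$$
with value $\infty$ if $\mathbb Q\not\ll\mathbb P$. The gauges $(t-1)^2$ and $t\log t-t+1$ give the $\chi^2$ and Kullback–Leibler divergences.

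We call $k$ *$\Phi$-consistent* if the full estimator satisfies
$$\|\hat g_n-g_\star\|_1\to0\quad\text{in probability} \tag{2}$$
whenever $D_\Phi(\mathbb Q\,\|\,\mathbb P)<\infty$. On a compact space, $k$ is *universal* if it is continuous and $\mathcal H$ is dense in $C(\mathcal Z)$.

The first lemma collects the sampling bounds that we need.

**Lemma 2.1.** *Let $\mathbb P$ vary with $n$, subject to $\inf_n\|C\|>0$. There are events $\Omega_n$, determined by the $\mathbb P$-sample and of probability tending to one, on which*
$$\|\hat Rf\|_2\le2\lambda^{-1/2}\|f\|_{\mathcal H},\qquad \|\hat R\mu(w\mathbb P)\|_2\le2\|w\|_2,\qquad \|\hat R\hat C_\lambda f-f\|_2\le3\lambda^{1/2}\|f\|_{\mathcal H} \tag{3}$$
*for all $f\in\mathcal H$ and $w\in L^2_{\mathbb P}$. For the full estimator, $\hat R\hat C_\lambda=I$.*

It reduces consistency to a property of $T_\lambda$.

**Proposition 2.2.** *Let $\mathcal H$ be dense in $L^2_{\mathbb P}$. Then (2) holds if $g_\star\in L^2_{\mathbb P}$. It also holds if*
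$$\limsup_{\lambda\to0}\|T_\lambda w\|_1\le3\|w\|_1\quad\text{for all }w=g_\star1_{\{g_\star>M\}},\ M>0. \tag{4}$$

Appendices A.1 and A.2 contain the proofs.

## 3 Lower bounds for all continuous kernels

Let $\mathcal Z=[0,1]^d$ and fix $b>0$. We equip
$$\mathcal K:=\{(\mathbb P,\mathbb Q):D_\Phi(\mathbb Q\,\|\,\mathbb P)\le b\}$$
with the topology of weak convergence. The divergence is jointly lower semicontinuous in this topology (Ambrosio, Fusco and Pallara, 2000, Theorem 2.34). Hence $\mathcal K$ is compact and metrizable. Throughout, $z_0\sim\mathbb P$ is a test point independent of both samples.

**Theorem 3.1.** *Let $k$ be any universal kernel on $[0,1]^d$, and let $\Phi$ be a gauge. Assume one of the following:*

1. *$d\ge3$ and $\liminf_{t\to\infty}\Phi(t)/t^2=0$.*
2. *$d=2$ and $\int^\infty dt/\Phi(t)$ diverges at infinity.*

*Then every pair in a dense $G_\delta$ subset of $\mathcal K$ admits sample sizes $n_j\to\infty$ along which the full estimator, with any prior, satisfies*
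$$|\hat g_{n_j}(z_0)|\to\infty\quad\text{in probability}. \tag{5}$$
*In particular, $\|\hat g_{n_j}-g_\star\|_1\to\infty$ in probability. In case 1, the same conclusion holds for the plain Nyström estimator.*

We prove this in Appendix A.3. Together with Proposition 2.2, it gives a complete answer from dimension three on.

**Corollary 3.2.** *For $d\ge3$, a universal kernel on $[0,1]^d$ is $\Phi$-consistent if and only if $\liminf_{t\to\infty}\Phi(t)/t^2>0$. For $d=2$, no universal kernel is consistent for all pairs with finite Kullback–Leibler divergence.*

For example, take $d\ge3$ and a gauge of order $t^2/\log t$. Then (5) occurs for a density that lies in $L^q_{\mathbb P}$ for every $q<2$.

**Remark 3.3.** The blow-up in (5) affects almost all of the mass of $\mathbb P$, so truncation does not repair it. If $\hat g_n$ is clipped to $[0,B_n]$ with $B_n\to\infty$, then along $n_j$ its value at $z_0$ is, with probability tending to one, either zero or arbitrarily large.

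The idea of the proof is as follows. Let $\mathbb P$ live on two thin layers where some $\ell\in\mathcal H$ is of order $\delta$ and $-\delta$, respectively. The function $u=\ell/\delta$ is of order one on both layers. Its embedding $\mu(u\mathbb P)$, however, is a difference of two nearby surface averages of $\phi$. If this difference is $O(\delta)$, then a perturbation of $\mathbb Q$ of mass $O(\delta)$, placed elsewhere, can imitate it, and KDM responds by adding $u$ to its estimate. Giving the perturbation $\mathbb P$-mass $\delta^2$ costs only about $\delta^2\Phi(1/\delta)$ in divergence.

A continuous feature map need not have any derivative. But averaging over hyperplanes in $\mathbb R^r$ gains $(r-1)/2$ derivatives in almost every direction. This is a full derivative for $r=3$ and half a derivative for $r=2$, which accounts for the two cases.

## 4 Kernels that need less than a second moment

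### 4.1 The line and discontinuous kernels

Let $\mathcal A_j$ be the finite partition generated by the first $j$ members of a sequence that generates the $\sigma$-algebra of $\mathcal Z$. Define
$$k(z,z'):=\sum_{j\ge0}2^{-j}\sum_{A\in\mathcal A_j}1_A(z)1_A(z'). \tag{6}$$

**Proposition 4.1.** *For the Laplace kernel $e^{-|z-z'|}$ on $\mathbb R$, and for the kernel (6) on any countably generated space, (2) holds for all $\mathbb Q\ll\mathbb P$.*

The short argument is in Appendix A.4. It shows that continuity is essential in Theorem 3.1.

### 4.2 The plane

We view $[0,1]^2$ as a subset of the torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. For a constant $A>0$, define
$$k(z,z'):=\sum_{\xi\in\mathbb Z^2}\frac{\cos(\xi\cdot(z-z'))}{A+\tau(\xi_1)+\tau(\xi_2)},\qquad \tau(l):=4\sin^2\frac l2+\sum_{j\ge1}(j+1)^24^{j+1}\sin^4\frac{l}{2^{j+1}}. \tag{7}$$
The term with $2^{j-1}\le|l|<2^j$ shows that $\tau(l)$ is at least a constant times $l^2\log^2(e+|l|)$. Hence the series for $k$ converges absolutely. All its coefficients are positive, so $k$ is universal on the torus and on the square. For measures carried by the square, the two domains give the same estimator there.

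**Theorem 4.2.** *There are absolute constants $A,K,\beta,\varepsilon,\lambda_0>0$ for which the kernel (7) has the following property. For every probability measure $\mathbb P$ on $\mathbb T^2$, every measurable $f$ with $|f|\le1$, and every $\lambda\le\lambda_0$,*
$$\sup_z|T_\lambda f(z)|\le K\log^\beta(1/\lambda),\qquad \mathbb P[\,|T_\lambda f|>3\,]\le\lambda^{2\varepsilon}. \tag{8}$$
*Consequently, (2) holds whenever $\int g_\star\log^\beta(e+g_\star)\,d\mathbb P<\infty$.*

We prove this in Appendix A.5. In particular, one continuous planar kernel handles every density with a moment of some order $q>1$. In dimension three, no universal kernel handles all of $L^q_{\mathbb P}$, over all $\mathbb P$, for any $q<2$.

## 5 Conclusion

For continuous universal kernels in dimension at least three, the square integrability assumed by DFS is the weakest convex moment condition under which KDM is consistent. In dimensions one and two, a suitable kernel needs much less.

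The planar result leaves a gap. The exponent $\beta$ must exceed one, and our proof gives a large value. We do not know whether $\int^\infty dt/\Phi(t)<\infty$ suffices for some continuous kernel. The lower bounds also concern a fixed kernel and a deterministic schedule, and do not cover tuning by cross-validation.

## A Proofs

### A.1 Proof of Lemma 2.1

We use Proposition 8 and Lemma 6 of Rudi, Camoriano and Rosasco (2015), in the form quoted by DFS. Let $s\in(0,1)$, $\lambda\le\|C\|$ and $l=\log(8\kappa^2/(s\lambda))$. Each of the bounds
$$\|C_\lambda^{-1/2}(\hat C-C)C_\lambda^{-1/2}\|\le\frac{2(\kappa^2+\lambda)l}{3\lambda n}+\sqrt{\frac{2\kappa^2l}{\lambda n}},\qquad \|C_\lambda^{1/2}(I-P_\Pi)\|^2\le3\lambda$$
holds with probability at least $1-s$. For the Nyström estimator, the second requires $m\ge(67\vee5\kappa^2/\lambda)\log(4\kappa^2/(s\lambda))$.

Take $s=4\kappa^2/(\lambda n)\to0$. We obtain events $\Omega_n$ on which the second bound holds and $\frac12C_\lambda\preceq\hat C_\lambda\preceq\frac32C_\lambda$.

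The operator $\hat R\hat C_\lambda$ is the orthogonal projection onto the range of $P_\Pi$ for the inner product $\langle\cdot,\hat C_\lambda\cdot\rangle_{\mathcal H}$. Hence $0\preceq\hat R\preceq\hat C_\lambda^{-1}$, so that $\|C_\lambda^{1/2}\hat RC_\lambda^{1/2}\|\le2$ on $\Omega_n$. The first two bounds in (3) now follow from $\|h\|_2\le\|C_\lambda^{1/2}h\|_{\mathcal H}$ and its dual, $\|C_\lambda^{-1/2}\mu(w\mathbb P)\|_{\mathcal H}\le\|w\|_2$. The projection property gives the third:
$$\|f-\hat R\hat C_\lambda f\|_2^2\le2\|\hat C_\lambda^{1/2}(I-P_\Pi)f\|_{\mathcal H}^2\le9\lambda\|f\|_{\mathcal H}^2.\qquad\square$$

### A.2 Proof of Proposition 2.2

As in DFS, the full estimator satisfies
$$\hat g_n-g_\lambda=\hat R\big[\mu(\hat{\mathbb Q}-\mathbb Q)-\mu(g_\lambda\hat{\mathbb P}-g_\lambda\mathbb P)\big].$$
The bracket has mean squared norm at most $\kappa^2(1+\|g_\lambda\|_2^2)/n$.

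Put $f=\mu(\mathbb Q-p\mathbb P)$. Dominated convergence in the spectral theorem gives
$$\lambda\|g_\lambda-p\|_2^2=\langle f,\lambda CC_\lambda^{-2}f\rangle_{\mathcal H}\to0.$$
Since $n\lambda^2\ge c^2$, (3) yields $\|\hat g_n-g_\lambda\|_2\to0$ in probability.

As $\mathcal H$ is dense, $T_\lambda w\to w$ in $L^2_{\mathbb P}$ for every $w\in L^2_{\mathbb P}$. This proves the first claim. For the second, write $g_\star-p$ as a bounded function plus $w=g_\star1_{\{g_\star>M\}}$. By (4), $\limsup_{\lambda\to0}\|g_\lambda-g_\star\|_1\le4\|w\|_1$. Let $M\to\infty$. $\square$

### A.3 Proof of Theorem 3.1

The main step is the construction of the thin layers.

**Lemma A.1.** *Assume the hypotheses of Theorem 3.1. Let $B_i\subset\mathcal Z$ be finitely many disjoint closed cubes, with weights $\pi_i>0$ summing to one. Let $\eta,M>0$. Then there is a nonatomic signed measure $\nu$ of total variation one with the following property.*

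*Along a subsequence of $n$, there are nonatomic probability measures $\rho_i$ on $B_i$, positive numbers $a,\epsilon\to0$, and functions $u\in\mathcal H$ such that, for*
$$\mathbb P_\circ:=\sum_i\pi_i\rho_i,\qquad \mathbb P:=(1-\epsilon)\mathbb P_\circ+\epsilon|\nu|,$$
*we have:*

- *(a) $|u|\ge1/2$ holds $\mathbb P_\circ$-a.s., and $\|u\|_2=O(1)$.*
- *(b) $\|C_\lambda u-a\mu(\nu)\|_{\mathcal H}\le\eta\lambda^{1/2}$.*
- *(c) $\epsilon\,\Phi(Ma/\epsilon)\to0$.*
- *(d) In case 1, $\lambda^{1/2}\|u\|_{\mathcal H}\le\eta$.*

*Proof.* Let $r=3$ in case 1 and $r=2$ in case 2. Let $U$ be the closed unit ball of $\mathbb R^r$.

*Step 1: coordinates taken from the RKHS.* Let $\mathcal H_0$ be the space of embeddings of signed measures with bounded Lebesgue density. A function orthogonal to $\mathcal H_0$ vanishes almost everywhere and is continuous, so it is zero. Hence $\mathcal H_0$ is dense in $\mathcal H$, and therefore in $C(\mathcal Z)$.

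Choose affine embeddings $\iota_i:2U\to B_i$. By Tietze's theorem and density, there are $f_0,\dots,f_r\in\mathcal H_0$ such that $|f_0-1|\le1/2$ and the map $\chi:=(f_1,\dots,f_r)/f_0$ satisfies
$$|\chi(\iota_i(x))-x|\le1\quad\text{for all }x\in2U\text{ and all }i.$$
For $y\in U$, the map $x\mapsto y+x-\chi(\iota_i(x))$ sends $2U$ into itself. By Brouwer's theorem, the equation $\chi(\iota_i(x))=y$ has a solution. Selecting the lexicographically smallest one gives Borel maps $\sigma_i:U\to B_i$ with $\chi(\sigma_i(y))=y$. These maps are injective.

*Step 2: smoothing by the Radon transform.* Define $\varphi:\mathbb R^r\to\mathcal H$ by
$$\varphi(y):=\sum_i\pi_if_0(\sigma_i(y))\,\phi(\sigma_i(y))\quad\text{for }y\in U,$$
and $\varphi=0$ elsewhere. This function is bounded and measurable. For a unit vector $\theta$, put $\Gamma_\theta(t):=\int_{\theta^\perp}\varphi(t\theta+y)\,dy$. The Fourier transforms, taken in the complexification of $\mathcal H$, satisfy $\hat\Gamma_\theta(\omega)=\hat\varphi(\omega\theta)$. Polar coordinates and Plancherel's theorem give
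$$\int_{S^{r-1}}\int_{\mathbb R}|\omega|^{r-1}\|\hat\Gamma_\theta(\omega)\|^2\,d\omega\,d\theta=2\int_{\mathbb R^r}\|\hat\varphi\|^2<\infty.$$
Fix $\theta$ for which the inner integral is finite, and write $\Gamma=\Gamma_\theta$.

If $r=3$, then $\Gamma$ lies in the Sobolev space $H^1(\mathbb R;\mathcal H)$. After a change on a null set, it is differentiable almost everywhere. Fix a point of differentiability $t\in(-1/2,1/2)$.

If $r=2$, consider the quantity
$$\int_0^\infty x^{-2}\|\Gamma(t+x)-\Gamma(t-x)\|_{\mathcal H}^2\,dx. \tag{9}$$
By Plancherel's theorem, its integral over $t$ is a constant times $\int|\omega|\,\|\hat\Gamma(\omega)\|^2d\omega$. Fix $t\in(-1/2,1/2)$ for which (9) is finite.

*Step 3: the layers.* For small $\delta>0$, let
$$S_\delta:=\{y\in U:\delta\le|\theta\cdot y-t|\le2\delta\}.$$
Its volume satisfies $|S_\delta|/\delta\to V>0$. Let $\rho_i$ be the image under $\sigma_i$ of the uniform distribution on $S_\delta$. It is nonatomic because $\sigma_i$ is injective. Set
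$$\ell:=\theta_1f_1+\dots+\theta_rf_r-tf_0\in\mathcal H_0,\qquad u:=\ell/\delta.$$
Then $\ell(\sigma_i(y))=(\theta\cdot y-t)f_0(\sigma_i(y))$, so $1/2\le|u|\le3$ holds $\mathbb P_\circ$-a.s. We will take $\epsilon=O(\delta^2)$, which gives (a). The same identity gives
$$C_{\mathbb P_\circ}\ell=\frac1{|S_\delta|}\int_\delta^{2\delta}x\,\big(\Gamma(t+x)-\Gamma(t-x)\big)\,dx. \tag{10}$$
Below we choose a nonzero signed measure $\nu_0$ with bounded Lebesgue density. We denote its total variation by $\|\nu_0\|$ and put $\nu:=\nu_0/\|\nu_0\|$.

*Step 4: case 1.* By (10) and differentiability,
$$\delta^{-2}C_{\mathbb P_\circ}\ell\to\xi:=\frac{14}{3V}\Gamma'(t)\quad\text{in }\mathcal H.$$
Put $\Lambda:=4\|\ell\|_{\mathcal H}/\eta$. Choose $\nu_0$ and $\epsilon_0>0$ so that $\|\xi-\mu(\nu_0)\|_{\mathcal H}$ and $\epsilon_0\kappa^2\|\ell\|_{\mathcal H}$ are both at most $\eta/(4\Lambda)$. Set
$$\delta:=\Lambda\lambda^{1/2},\qquad a:=\|\nu_0\|\delta,\qquad\epsilon:=\epsilon_0\delta^2.$$
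Then (d) holds, and
$$\lambda^{-1/2}\big(C_\lambda u-a\mu(\nu)\big)=\Lambda\big[(1-\epsilon)\delta^{-2}C_{\mathbb P_\circ}\ell-\mu(\nu_0)+\epsilon_0C_{|\nu|}\ell\big]+\ell/\Lambda.$$
The norm of the right side has limit superior at most $3\eta/4$. This gives (b) for large $n$.

The numbers $x_n:=Ma/\epsilon$ are a fixed multiple of $n^{\alpha/2}$, and $\epsilon\Phi(x_n)$ is a fixed multiple of $\Phi(x_n)/x_n^2$. Take $y_l\to\infty$ with $\Phi(y_l)/y_l^2\to0$, and then choose $n$ with $x_n\in[y_l/2,y_l]$. Since $\Phi$ is nondecreasing on $[1,\infty)$, (c) follows.

*Step 5: case 2.* The function $\omega(x):=\Phi(x)/x$ is nondecreasing on $[1,\infty)$ and tends to infinity. The hypothesis says that the tails of $\sum_l1/\omega(4^l)$ diverge. On the other hand, the numbers
$$e_l:=2^{-l}+\int_{2^{-l}}^{2^{1-l}}x^{-2}\|\Gamma(t+x)-\Gamma(t-x)\|_{\mathcal H}^2\,dx$$
are summable by (9). Hence $e_l\,\omega(4^l)\to0$ along a subsequence. Along it, $\zeta_l:=(e_l/\omega(4^l))^{1/2}$ satisfies
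$$\zeta_l\to0,\qquad e_l/\zeta_l\to0,\qquad\zeta_l\,\omega(4^l)\to0.$$

Set $\delta:=2^{-l}$ and $\epsilon:=\delta^2$, and choose $n=n(l)$ with $\lambda/(\zeta_l\delta)\to1$. Choose $\nu_0$ with $\mu(\nu_0)=\ell$, and set $a:=\|\nu_0\|\lambda/\delta$. Then $\lambda u=a\mu(\nu)$. By (10), the Cauchy–Schwarz inequality, and $\delta\le e_l$,
$$\|C_\lambda u-a\mu(\nu)\|_{\mathcal H}=\|Cu\|_{\mathcal H}=O\big(\sqrt{\delta e_l}+\delta\big)=o(\lambda^{1/2}).$$
This is (b). For large $l$ we have $1\le Ma/\epsilon\le4^l$. Thus $\epsilon\Phi(Ma/\epsilon)\le Ma\,\omega(4^l)\to0$, which is (c). $\square$

We now turn to the theorem. Lemma 2.1 applies to any sequence of measures $\mathbb P$, since a function $f_0\in\mathcal H$ with $f_0\ge1/2$ gives $\|C\|\ge1/(4\|f_0\|_{\mathcal H}^2)$.

Let $\mathcal O_j$ be the set of pairs in $\mathcal K$ such that, for some $n\ge j$,
$$\Pr\big[\text{the }\mathbb P\text{-sample has no ties and }|(\hat R\mu(\hat{\mathbb Q}))(z_0)|>j\big]>1-1/j. \tag{11}$$

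*The set $\mathcal O_j$ is open.* A universal kernel has invertible Gram matrices at distinct points. So $(\hat R\mu(\hat{\mathbb Q}))(z_0)$ is continuous in the $2n+1$ points wherever the $\mathbb P$-sample has no ties. The event in (11) is therefore open. By the portmanteau theorem, its probability is lower semicontinuous in $(\mathbb P,\mathbb Q)$.

*The set $\mathcal O_j$ is dense.* Let $(\mathbb P^*,\mathbb Q^*)\in\mathcal K$. By mixing a small amount of $\mathbb P^*$ into $\mathbb Q^*$, we may assume that the divergence is strictly below $b$. Partition $\mathcal Z$ into a fine grid of boxes and discard the $\mathbb P^*$-null ones. Let $\pi_i$ and $q_i$ be the masses of the remaining boxes under $\mathbb P^*$ and $\mathbb Q^*$, and let $B_i$ be closed cubes in their interiors. Jensen's inequality gives $\sum_i\pi_i\Phi(q_i/\pi_i)<b$.

Apply Lemma A.1 with $\eta$ and $M$ such that
$$400\eta^2+16(j+1)/M<1/j. \tag{12}$$
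For $s\in[0,M]^2$, put
$$\mathbb Q_\circ:=\sum_iq_i\rho_i,\qquad\nu_s:=s_1\nu^++s_2\nu^-,\qquad\mathbb Q_s:=(1-a\nu_s(\mathcal Z))\mathbb Q_\circ+a\nu_s.$$
For large $n$, each $\mathbb Q_s$ is a probability measure. Since $\nu_s\le M|\nu|$, convexity gives
$$D_\Phi(\mathbb Q_s\,\|\,\mathbb P)\le(1-\epsilon)\sum_i\pi_i\Phi\Big(\frac{1-a\nu_s(\mathcal Z)}{1-\epsilon}\,\frac{q_i}{\pi_i}\Big)+\epsilon\max\{\Phi(0),\Phi(Ma/\epsilon)\}.$$
By (c), this is below $b$ for large $n$, uniformly in $s$. The pair $(\mathbb P,\mathbb Q_s)$ is also arbitrarily close to $(\mathbb P^*,\mathbb Q^*)$ once the grid is fine and $n$ is large. It remains to find $s$ for which (11) holds.

By linearity,
$$(\hat R\mu(\mathbb Q_s))(z_0)=W_0+s_1W_1+s_2W_2,$$
where the $W_i$ depend on the $\mathbb P$-sample and on $z_0$, but not on $s$. The variable $W_1-W_2-u(z_0)$ is the value at $z_0$ of
$$\hat R\big(a\mu(\nu)-C_\lambda u\big)+(\hat R\hat C_\lambda-I)u+\hat R(C-\hat C)u-a\nu(\mathcal Z)\hat R\mu(\mathbb Q_\circ).$$
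On $\Omega_n$, we bound the $L^2_{\mathbb P}$-norms of these four terms using (3).

- The first is at most $2\eta$, by (b).
- The second is zero for the full estimator, and at most $3\eta$ for the Nyström estimator, by (d).
- The third has mean square at most $4\kappa^2\|u\|_2^2/(n\lambda)$, which tends to zero by (a).
- The fourth is $O(a)$, because $d\mathbb Q_\circ/d\mathbb P\le2\max_iq_i/\pi_i$.

We have $|u(z_0)|\ge1/2$ with probability at least $1-\epsilon$. Chebyshev's inequality therefore gives
$$\Pr[\,|W_1-W_2|<1/4\,]\le400\eta^2+o(1).$$
Outside this event, one of $|W_1|$ and $|W_2|$ is at least $1/8$. The set of $s$ with $|W_0+s_1W_1+s_2W_2|\le j+1$ then fills at most a fraction $16(j+1)/M$ of $[0,M]^2$. By Fubini's theorem, some deterministic $s$ satisfies
$$\Pr\big[\,|(\hat R\mu(\mathbb Q_s))(z_0)|\le j+1\,\big]\le400\eta^2+16(j+1)/M+o(1).$$
Replacing $\mathbb Q_s$ by its empirical measure changes the value at $z_0$ by a term of mean square at most $4\kappa^2/(n\lambda)$ on $\Omega_n$. Ties have probability zero because $\mathbb P$ is nonatomic. So (12) gives (11) for large $n$ in the subsequence.

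*Conclusion.* By Baire's theorem, $\bigcap_j\mathcal O_j$ is a dense $G_\delta$ subset of $\mathcal K$. Each of its pairs has sample sizes $n_j\ge j$ along which $|(\hat R\mu(\hat{\mathbb Q}))(z_0)|\to\infty$ in probability. The remaining part of (1) is
$$p-\hat R\mu(p\mathbb P)-\hat R\mu(p\hat{\mathbb P}-p\mathbb P).$$
By (3), its $L^2_{\mathbb P}$-norm is bounded in probability. This proves (5). $\square$

### A.4 Proof of Proposition 4.1

We record two identities that hold for any kernel. The function $u=T_\lambda f$ satisfies
$$\lambda\langle u,v\rangle_{\mathcal H}+\int(u-f)v\,d\mathbb P=0\quad\text{for all }v\in\mathcal H. \tag{13}$$
Since $C_\lambda^{-1}$ is self-adjoint, we also have
$$\|T_\lambda w\|_1=\sup_{|f|\le1}\int w\,T_\lambda f\,d\mathbb P. \tag{14}$$

We claim that, for both kernels, $v:=(u-1)^+$ lies in $\mathcal H$ and $\langle u,v\rangle_{\mathcal H}\ge0$. For the Laplace kernel, this follows from $\mathcal H=H^1(\mathbb R)$ and $\langle u,v\rangle_{\mathcal H}=\frac12\int(uv+u'v')\,dz$.

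For the kernel (6), the elements of $\mathcal H$ are the pointwise limits of sequences $(U_j)$, with $U_{-1}=0$ and $U_j$ constant on the cells of $\mathcal A_j$, that have finite energy
$$\sum_j2^j\sum_{A\in\mathcal A_j}(U_j-U_{j-1})(A)^2.$$
The squared norm is the least energy of such a sequence. Let $(U_j)$ be the minimizer for $u$. Then $V_j:=(U_j-1)^+$ has finite energy and represents $v$. By minimality, $\langle u,v\rangle_{\mathcal H}$ equals the energy pairing of $(U_j)$ and $(V_j)$. Every term of this pairing is nonnegative, which proves the claim.

If $|f|\le1$, then $(u-f)v\ge v^2$, and (13) forces $v=0$ $\mathbb P$-a.s. Applying this to $\pm f$ gives $|T_\lambda f|\le1$ $\mathbb P$-a.s. So (14) gives (4). Both spaces are dense in every $L^2_{\mathbb P}$, and Proposition 2.2 applies. $\square$

### A.5 Proof of Theorem 4.2

Let $dz$ be normalized Lebesgue measure on $\mathbb T^2$. For a function $\Xi$ of two real variables, write
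$$\Xi_j[v]:=4^j\sum_{i=1}^2\int\Xi\big(v(z),v(z+2^{-j}e_i)\big)\,dz,\qquad j\ge0.$$
Let $E_j(v)$ be this expression for $\Xi(a,b)=(a-b)^2$, and put $E_{-1}:=0$. The parallelogram law gives
$$E_{j+1}(v)-E_j(v)=4^j\sum_{i=1}^2\int\big(v(z)-2v(z+2^{-j-1}e_i)+v(z+2^{-j}e_i)\big)^2dz. \tag{15}$$
With $w_j:=(j+1)^2$, set $E:=\sum_{j\ge0}w_j(E_j-E_{j-1})$. We use the same letters for the associated bilinear forms. By Parseval's identity, the RKHS of (7) has norm
$$\|v\|_{\mathcal H}^2=A\int v^2dz+E(v).$$
It contains all smooth functions, since $\tau(l)=O(l^4)$.

We will test (13) with a nonlinear function of $u$. The forms $E_j$ obey the chain rule only up to an error, which we control by
$$\Psi(a,b):=|a-b|^{3/2}\,\Big|\int_a^b|y|^{-1/2}dy\Big|.$$

**Lemma A.2.** *There is an absolute constant $K_1\ge1$ such that $\sum_{j\ge0}w_j\Psi_j[v]\le K_1E(v)$ for all smooth $v$.*

*Proof.* For $a\ne b$, we have
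$$\Psi(a,b)=(b-a)^2\psi\Big(\frac a{b-a}\Big),\qquad\psi(y):=\int_0^1|y+s|^{-1/2}ds.$$
The function $\psi$ is continuous and positive, and $|y|^{1/2}\psi(y)\to1$ as $|y|\to\infty$. Hence $\psi$ is bounded, and $\psi(sy)/\psi(y)\to1$ uniformly in $y$ as $s\to1$.

So there is $\delta>0$ such that $\Psi(a,b+h)\le2^{1/4}\Psi(a,b)$ whenever $|h|\le\delta|b-a|$. For all other $h$, we have $\Psi(a,b+h)\le K'h^2$ with $K':=(1+1/\delta)^2\sup\psi$.

At the midpoint $\bar x=(a+b)/2$, the definition gives $\Psi(a,\bar x)+\Psi(\bar x,b)=2^{-3/2}\Psi(a,b)$. Since $\Psi$ is symmetric, it follows that, for every real $x$,
$$\Psi(a,x)+\Psi(x,b)\le2^{-5/4}\Psi(a,b)+\tfrac12K'(a-2x+b)^2.$$
Insert the three values of $v$ that appear in (15), and integrate. This yields
$$\Psi_{j+1}[v]\le2^{-1/4}\Psi_j[v]+K'\big(E_{j+1}(v)-E_j(v)\big).$$
As $\Psi_0[v]\le K'E_0(v)$, induction gives
$$\Psi_j[v]\le K'\sum_{i=0}^j2^{-(j-i)/4}\big(E_i(v)-E_{i-1}(v)\big).$$
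Multiply by $w_j$, use $w_j\le w_iw_{j-i}$, and sum over $j$. $\square$

Fix $\gamma:=1/(684K_1)$. For $\lambda<1$, put $L:=\frac12\log(1/\lambda)$ and $N(y):=L|y|^{-\gamma}$. Define
$$G(t):=\int_0^te^{-N(y)}dy,\qquad F(t):=\int_0^te^{-2N(y)}dy.$$
Both functions are smooth, odd and increasing, and $F'=(G')^2$. By the Cauchy–Schwarz inequality,
$$\Delta(a,b):=(a-b)(F(a)-F(b))-(G(a)-G(b))^2\ge0.$$

**Lemma A.3.** *Let $t=\max(|a|,|b|)>0$ and $\Theta=1+\gamma N(t)$. Then*
$$\Delta(a,b)\le\min\big\{114\,\Theta\,\Psi(G(a),G(b)),\ 4t^2e^{-2N(t)}\big\}.$$

*Proof.* By symmetry, assume $a=t$ and $-t\le b<t$. On $[b,t]$ we have $G'\le G'(t)$, which gives the second bound.

For $0<y\le t$, we have $N(y)-N(t)\ge\gamma N(t)\log(t/y)$. Hence $G'(y)\le G'(t)(y/t)^{\Theta-1}$, and
$$G(t)\le tG'(t)/\Theta. \tag{16}$$

Put $H:=G(t)-G(b)$, $x:=2\Theta(t-b)/t\in(0,4\Theta]$, and $x_1:=\min(x,1)$. On $[t/2,t]$ we have $|N'|\le4\Theta/t$. So $G'\ge e^{-2x_1}G'(t)$ on the interval of length $x_1t/(2\Theta)$ that ends at $t$. This interval lies in $[b,t]$, and therefore
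$$H\ge x_1e^{-2x_1}\,\frac{tG'(t)}{2\Theta}.$$
Together with (16), this gives
$$\frac H{G(t)}\ge\frac{x_1}{2e^2},\qquad\frac{(t-b)G'(t)}H\le\frac x{x_1}e^{2x_1}\le1+e^2x.$$
Now $F(t)-F(b)\le G'(t)H$ and $x\le4\Theta\sqrt{x_1}$. Hence
$$\Delta(a,b)\le e^2xH^2\le4\sqrt2\,e^3\,\Theta\,H^{5/2}G(t)^{-1/2}\le114\,\Theta\,\Psi(G(a),G(b)).$$
The last step uses $|y|\le G(t)$ for $y\in[G(b),G(t)]$. $\square$

*Step 1: an energy inequality.* Let $u$ be smooth and put $v:=G(u)$. Then $E_j(u,F(u))=E_j(v)+\Delta_j[u]$. Summation by parts and $\Delta\ge0$ give
$$E(u,F(u))\ge E(v)-\sum_{j\ge0}(2j+3)\Delta_j[u].$$
At scale $j$, we split the integrand of $\Delta_j[u]$ according to the size of $\Theta$ and apply Lemma A.3.

- If $\Theta\le\gamma(j+1)$, then $(2j+3)\Delta(a,b)\le342\gamma\,w_j\Psi(G(a),G(b))$. By Lemma A.2 and the choice of $\gamma$, these terms sum to at most $E(v)/2$.
- Otherwise $N(t)>j+1-1/\gamma$, so $\Delta(a,b)\le4(a^2+b^2)e^{2/\gamma-2j-2}$. These terms sum to at most $K_2\int u^2dz$, where $K_2:=16e^{2/\gamma-2}\sum_j(2j+3)(4/e^2)^j<\infty$.

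The constant $K_2$ does not depend on $\lambda$. We fix $A:=4e^2K_2$.

Put $Y:=L^{1/\gamma}$. Since $G'(y)\ge1/e$ for $|y|\ge Y$, we have
$$|u|\le Y+e|v|. \tag{17}$$
Using $uF(u)\ge v^2$ and $u^2\le2Y^2+2e^2v^2$, we obtain
$$\langle u,F(u)\rangle_{\mathcal H}\ge\tfrac12\|v\|_{\mathcal H}^2-2K_2Y^2. \tag{18}$$

*Step 2: proof of (8).* Suppose first that $f$ is smooth and that $\mathbb P$ has a smooth Lebesgue density $\varrho$. Let $u=T_\lambda f$. By (13), the Fourier coefficients of $(f-u)\varrho$ are those of $u$ multiplied by $\lambda(A+\tau(\xi_1)+\tau(\xi_2))$. Thus $u$ has at least two more Sobolev derivatives than $(f-u)\varrho$. By induction, $u$ is smooth, and we may test (13) with $F(u)$.

We have $F(1)\le F'(1)=\lambda$ and $F(3)\ge F'(2)=\lambda^{2^{-\gamma}}$. Hence
$$(u-f)F(u)\ge(|u|-1)F(|u|)\ge-\lambda+\lambda^{2^{-\gamma}}1_{\{|u|>3\}}.$$
Combining this with (13) and (18) gives
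$$\tfrac12\|v\|_{\mathcal H}^2+\lambda^{2^{-\gamma}-1}\,\mathbb P[\,|u|>3\,]\le1+2K_2Y^2.$$
Together with (17) and $|v|\le\kappa\|v\|_{\mathcal H}$, this proves (8) for small $\lambda$, with $\beta:=1/\gamma$ and $\varepsilon:=(1-2^{-\gamma})/4$.

For general $\mathbb P$ and $f$, convolve $\mathbb P$ and $f\mathbb P$ with the heat kernel at time $s>0$. The results are $\mathbb P_s$ and $f_s\mathbb P_s$, with smooth data and $|f_s|\le1$. As $s\to0$, uniform continuity of $\phi$ gives $C_{\mathbb P_s}\to C$ and $\mu(f_s\mathbb P_s)\to\mu(f\mathbb P)$ in norm. The corresponding solutions $u_s$ therefore converge uniformly to $u$. Moreover, the law of $u_s$ under $\mathbb P_s$ converges weakly to that of $u$ under $\mathbb P$. Both bounds in (8) pass to the limit, the second by the portmanteau theorem.

*Step 3: consistency.* Let $w\ge0$ satisfy $\int w\log^\beta(e+w)\,d\mathbb P<\infty$. In (14), split the integral according to whether $|T_\lambda f|>3$ and whether $w>\lambda^{-\varepsilon}$. By (8),
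$$\|T_\lambda w\|_1\le3\|w\|_1+K\log^\beta(1/\lambda)\Big(\lambda^{\varepsilon}+\int_{\{w>\lambda^{-\varepsilon}\}}w\,d\mathbb P\Big).$$
On $\{w>\lambda^{-\varepsilon}\}$ we have $\log(1/\lambda)\le\varepsilon^{-1}\log w$. So the last term tends to zero as $\lambda\to0$. This proves (4), and Proposition 2.2 gives (2). $\square$
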